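# HALF: A Log-Squared Law for the Accumulated Error of Linear Gradient Compression in an Unknown Hessian Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

SEPARATE compresses gradients by common Gaussian projections. It uses a small Hessian trace to control the error of one round, and moving average error feedback to keep these errors from accumulating. We determine how small the accumulated error can be.

Consider any plug-in that makes $m$ adaptive linear measurements per round of a $d$-dimensional gradient stream, runs for $K$ rounds, and does not know the Hessian. Let the gradients have noise level $\sigma$ and conditional means of size $G$, and let $n=\min\{K,\lfloor d/m\rfloor\}$ exceed an absolute constant. In units of the Hessian trace divided by $m$, the minimax squared accumulated error is $\Theta(\sigma^2\ln^2 n+G^2n)$. For $G=0$, with the top eigenvalue added to the trace, it is $(1+o(1))\,\sigma^2\ln^2 n/\pi^2$ as $n\to\infty$.

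The lower bound allows biased and nonlinear decoders. The upper bound is attained by HALF, which takes a half-order integral of the gradients before projection and inverts it afterwards. Every rule that changes only the input of a fresh Gaussian projection, including SEPARATE under any tuning, has error $\Omega(\sigma^2\sqrt n)$.

## 1 Introduction

Communicating gradients is a main cost of training large models on many devices. A convenient remedy is a plug-in, which receives the gradient $g^k$, communicates a few numbers, and gives an estimate $\tilde h^k$ to an unchanged optimizer. SGD moves by sums of gradients, so the damage is measured by the accumulated error

$$u^k=\sum_{j\le k}(\tilde h^j-g^j).$$

Zhao, Xie, Fang and Lin [1] build their plug-in SEPARATE on two ideas. First, a Gaussian projection spreads its error over all directions. In the norm given by a Hessian bound $A$, one round therefore costs about $\operatorname{tr}(A)/m$, although the plug-in never learns $A$. Second, a moving average of past errors is fed back to keep $u^k$ small.

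These ideas interfere. The error is small in the Hessian norm but long in the Euclidean norm, and feeding it back amplifies the noise of the next projection. This raises a question.

**How small can the accumulated error be in a Hessian norm that the plug-in does not know?**

**Contribution.** Let $R$ be the least number such that $\mathbb E\|u^k\|_A^2\le R(\operatorname{tr}A+\|A\|)/m$ for all admissible streams, all $k\le K$ and all $A\succeq0$. Let $n=\min\{K,\lfloor d/m\rfloor\}$ be large. Theorem 5.1 shows that the best $R$ over all plug-ins with $m$ linear measurements per round is $\Theta(\sigma^2\ln^2n+G^2n)$. For zero-mean streams we also find the leading constant.

| Plug-in | $R/\sigma^2$ when $G=0$ |
|---|---|
| Gaussian projection alone | $K$ |
| Any rule acting only on the input of that projection | at least $c\min\{n,\sqrt{mn}\}$ |
| HALF | at most $(1+o(1))\ln^2n/\pi^2$ |
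| Any adaptive linear plug-in | at least $(1-o(1))\ln^2n/\pi^2$ |

The main step is the last row. A plug-in may be biased, and in the Euclidean norm bias does remove the logarithm. We hide the noise in random directions that change over time. Accuracy along each hidden direction forces the outputs to correlate with past gradients and not with future ones. Hilbert's inequality then shows that this pattern is expensive to communicate.

HALF uses one all-reduce of $m$ numbers per round, and $O(\ln n)$ moving averages suffice for the optimal order. We also give two consequences for SGD that do not involve $d$. On convex quadratics with i.i.d. additive noise and a small enough step size, HALF follows the uncompressed trajectory. On non-convex objectives with $-A\preceq\nabla^2f\preceq A$, it keeps the leading term of the uncompressed rate.

## 2 Related Work

**Projection under Hessian Domination.** The trace bound for one Gaussian projection appears in CORE [2] and underlies SEPARATE [1]. Chen, Li and Banerjee [3] analyze sketched adaptive methods through the intrinsic dimension of the Hessian. These are upper bounds for particular methods.

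**Error-feedback Technique.** Error feedback originates in [4]. At compression ratio $\omega$, the analysis of Stich and Karimireddy [5] gives $\mathbb E\|u^k\|^2=O(\omega\sigma^2+\omega^2G^2)$ for contractive compressors. Passing to the $A$-norm multiplies this by the largest eigenvalue of $A$. For $K\ge\omega$, our theorem replaces the largest eigenvalue by the mean eigenvalue. The price is a factor $\ln^2\omega$ on the noise term, and we prove that it must be paid.

Wu et al. [6] found the stability condition for damped feedback with unbiased compressors. Tight analyses of specific feedback algorithms appear in [7]. Momentum methods [8, 9] move $\omega$ out of the leading term of the rate by changing the optimizer.

**Filters and Factorizations.** Placing a filter and its inverse around a quantizer is classical, both without and with feedback [10, 11]. Those works optimize within a fixed linear architecture. The square root of the prefix-sum operator, and the constant $1/\pi^2$, are known from private continual counting [12, 13]. The idea of approximating this square root by a few moving averages comes from [14].

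Chen et al. [15] combine such factorizations with sparsification, but they sparsify the raw gradients and shape only the privacy noise. Bulánek et al. [16] use a different factorization norm in turnstile streaming. We take the use of the Hilbert matrix as a certificate against triangular patterns from [17, 18].

To our knowledge, the minimax law for compression is new, and in particular so is the lower bound against adaptive, biased and nonlinearly decoded plug-ins.

## 3 Accumulated Error in the Hessian Norm

Write $\|x\|_A^2=x^\top Ax$, and let $\|A\|$ be the operator norm. Rounds are $k=1,\dots,K$, where $K=\infty$ is allowed. Throughout, $d\ge2m$ and

$$\omega=\frac{d+1}{m},\qquad n=\min\{K,\lfloor d/m\rfloor\},\qquad \ell=\ln n .$$

Thus $n\le\min\{K,\omega\}\le n+1$. The vector $g^k\in\mathbb R^d$ is the gradient averaged over the nodes. The letters $c,C$ denote positive absolute constants.

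**Definition 3.1** (Plug-in). *In round $k$, after $g^k$ is produced, a linear plug-in draws common coins and makes $m$ successive linear queries to $(g^1,\dots,g^k)\in\mathbb R^{kd}$. Each query, and the output $\tilde h^k$, may be any measurable function of the coins and answers so far. In a bit plug-in, an encoder that sees $g^1,\dots,g^k$ and the coins sends $m$ arbitrary bits instead.*

Linear queries are what all-reduce evaluates. The definition covers SEPARATE and adaptive methods such as PowerSGD [19]. Memory and computation are unrestricted.

**Assumption 3.2** (Gradient stream). *We have $g^k=\mu^k+\zeta^k$, where $\mu^k$ is the conditional mean of $g^k$ given all earlier rounds, $\mathbb E\|\mu^k\|^2\le G^2$, and $\mathbb E\|\zeta^k\|^2\le\sigma^2$.*

The stream may depend on earlier outputs, as it does in training.

**Definition 3.3** (Risk). *The risk of a plug-in is the least $R\in[0,\infty]$ such that*

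$$\mathbb E\|u^k\|_A^2\le R\,\frac{\operatorname{tr}A+\|A\|}{m}\tag{1}$$

*for every stream satisfying Assumption 3.2, every $k\le K$ and every deterministic $A\succeq0$. Let $R^*$ be the infimum of the risk over linear plug-ins.*

The normalization is the worst-case cost of projecting one unit vector (Lemma 4.1). Dropping $\|A\|$ from it changes $R$ by at most a factor of two.

Let $S^k=\frac1m\sum_{t=1}^m\xi_t\xi_t^\top$, where the $\xi_t\sim N(0,I_d)$ are drawn afresh in round $k$. Choosing what to project, however cleverly, leaves a polynomial risk.

**Proposition 3.4.** *Suppose $\tilde h^k=S^kh^k$, where $h^k$ is any function of $g^1,\dots,g^k$ and of the coins drawn before $S^k$. Then, even for $G=0$,*

$$R\ge c\,\sigma^2\min\{n,\sqrt{mn}\}.$$

This covers SEPARATE with any moving average weight and any reset period, as well as nonlinear feedback rules. The proof is in Appendix B.

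**Remark 3.5.** Run SEPARATE with weight $\beta$, zero initial error and no reset on a zero-mean stream with $\mathbb E\|g^k\|^2=\sigma^2$. Then $h^k=g^k-\beta u^{k-1}$, and Lemma 4.1 gives

$$\mathbb E\|u^k\|^2=\big((1-\beta)^2+\omega\beta^2\big)\,\mathbb E\|u^{k-1}\|^2+\omega\sigma^2 .$$

This stays bounded only for $0<\beta<2/(1+\omega)$, the condition of [6]. For $K=\infty$, every $\beta$ has risk at least $(1+\omega)\sigma^2$.

Lemma C.2 of [1] would instead give $u^k=0$ for zero initial error. That lemma is incorrect, because its equation (27) treats the expected norm of a zero-mean vector as zero. We do not use it.

## 4 HALF: Half-Integrated Projection

We write causal filters as power series in the one-round delay $w$. Summation is $(1-w)^{-1}$. HALF performs half of this summation before projecting, using

$$\Phi_\alpha(w)=\big(1-(1-\alpha)w\big)^{-1/2},\qquad 0\le\alpha\le1 .$$

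**Algorithm 1** HALF

**Require:** a filter $\Phi=\sum_j\phi_jw^j$ with $\phi_0\ne0$, a weight $\beta\in[0,1]$, and $e_i^1=0$ on each node $i$. In round $k$:

- STEP 1. Node $i$ computes $h_i^k=\sum_{j=0}^{k-1}\phi_jg_i^{k-j}+e_i^k$.
- STEP 2. Draw common Gaussian vectors $\xi_1,\dots,\xi_m$, and average the numbers $\langle h_i^k,\xi_t\rangle$ by all-reduce.
- STEP 3. Form $z^k=S^kh^k$, where $h^k$ is the average of the $h_i^k$.
- STEP 4. Output $\tilde h^k=\phi_0^{-1}\big(z^k-\sum_{j=1}^{k-1}\phi_j\tilde h^{k-j}\big)$.
- STEP 5. Set $e_i^{k+1}=(1-\beta)e_i^k+\beta(h_i^k-S^kh_i^k)$.

All steps are linear, so we analyze node averages. With $\Phi=1$, the averages follow SEPARATE without reset. The proofs for this section are in Appendix B.

### 4.1 Filtering Around the Projection

**Lemma 4.1** ([2]; see also [1, Eqs. (17), (18)]). *For fixed $h$ and $A\succeq0$, we have $\mathbb ES^kh=h$ and*

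$$\mathbb E\|S^kh-h\|_A^2=\frac{\operatorname{tr}(A)\|h\|^2+\|h\|_A^2}{m}.$$

For a power series, let $\|\cdot\|_p$ be the $\ell_p$ norm of its first $K$ coefficients. Put

$$\Psi(w)=\frac{1}{\Phi(w)\,(1-(1-\beta)w)} .$$

**Lemma 4.2.** *If $\omega\beta<1$, the risk of Algorithm 1 satisfies*

$$\sqrt R\le\frac{(\sigma\|\Phi\|_2+G\|\Phi\|_1)\,\|\Psi\|_2}{1-\sqrt{\omega\beta}}.\tag{2}$$

*If also $G=0$, then $R\le\sigma^2\|\Phi\|_2^2\|\Psi\|_2^2\big/\big(1-\frac{\omega\beta}{2-\beta}\big)$.*

### 4.2 The Half-Order Filter and Its Moving Averages

**Lemma 4.3.** *Let $0\le\beta\le\alpha\le1$ with $\alpha>0$, and put $\gamma=1+\frac1\pi\ln\frac1\alpha$. For $\Phi=\Phi_\alpha$,*

$$\|\Phi\|_2\le\sqrt\gamma,\qquad\|\Phi\|_1\le\frac1{\sqrt\alpha},\qquad\|\Psi\|_2\le\sqrt\gamma+\frac{\alpha-\beta}{\sqrt\alpha}\sqrt{\min\{K,1/\beta\}} .$$

**Lemma 4.4.** *For $0<\delta\le1/6$, there is a sum of $O(\delta^{-1}\ln\frac1{\alpha\delta})$ exponential moving averages which, used as $\Phi$, satisfies each bound of Lemma 4.3 up to a factor $(1-3\delta)^{-1}$.*

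With this filter, Steps 1 and 4 each store one vector per moving average.

**Remark 4.5.** The gain appears at moderate compression ratios. Take $\omega=128$, $G=0$, $K=\infty$ and $\alpha=\beta=1/256$. Then $\Psi=\Phi_\alpha$ and $\|\Phi_\alpha\|_2^2\approx2.43$, so Lemma 4.2 gives $R<8\sigma^2$. SEPARATE without reset has $R\ge129\sigma^2$ for every $\beta$.

## 5 Optimality and Convergence Guarantee

We now state the main theorem. The proofs for this section are in Appendix C.

**Theorem 5.1** (Minimax accumulated error). *There are absolute constants $c,C,n_0$ such that the following hold for all $d,m,K$ with $n\ge n_0$.*

*(a) For all $\sigma,G\ge0$,*

$$c\,(\sigma^2\ln^2n+G^2n)\le R^*\le C\,(\sigma^2\ln^2n+G^2n).$$

*(b) For $G=0$,*

$$\Big|\sqrt{R^*}-\frac\sigma\pi\ln n\Big|\le C\sigma\ln\ln n .$$

*HALF attains the upper bound in (a) with $O(\ln n)$ vectors of memory per node, and the one in (b) with $O(\ln^2n)$. Both lower bounds also hold for bit plug-ins, with $\pi$ replaced by $\pi\sqrt{2\ln2}$ in (b).*

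**Remark 5.2.** A more top-heavy Hessian cannot improve the order. If (1) holds for all $A$ of rank one, summing over eigenvectors gives (1) for every $A$ with $2R$ in place of $R$. So part (a) remains true when the unknown Hessian has rank one.

The next two results concern SGD driven by HALF. Neither needs a bound on $G$.

**Theorem 5.3** (Following the uncompressed run). *Let $f(\theta)=\frac12\|\theta\|_A^2$ with $A\succeq0$. Let the stochastic gradient be $A\theta+\zeta^k$, where the $\zeta^k$ are i.i.d., centered and independent of the coins, with $\mathbb E\|\zeta^k\|^2\le\sigma^2$. Let $\theta^k$ be the iterates of uncompressed SGD. Let $\tilde\theta^k$ be those of SGD with HALF, using $\Phi=\Phi_0$, $\beta=0$, and the same start, noise and step size*

$$0<\eta\le\min\Big\{\frac1{\|A\|},\frac m{8\operatorname{tr}A}\Big\}.$$

*Put $\gamma_K=2+\frac1\pi\ln K$. For $k\le K<\infty$,*

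$$\mathbb E\|\tilde\theta^{k+1}-\theta^{k+1}\|_A^2\le\frac{128\,\eta\operatorname{tr}A}{m}\Big(\gamma_Kf(\theta^1)+2\gamma_K^2\,\eta\sigma^2\Big).$$

The plug-in in Theorem 5.3 has no parameter to tune.

**Theorem 5.4** (Non-convex SGD). *Let $f\in C^2$ satisfy $-A\preceq\nabla^2f\preceq A$ and $f(\theta^1)-\inf f\le\Delta$, with $L=\|A\|>0$. Let $g^k$ have conditional mean $\nabla f(\theta^k)$ and variance at most $\sigma^2$. Put*

$$\chi=1+\frac{\operatorname{tr}A}{mL},\qquad\Gamma=1+\ln\chi .$$

*Run $\theta^{k+1}=\theta^k-\eta\tilde h^k$ with $\Phi=\Phi_\alpha$, $\alpha=1/(\chi\Gamma)$, $\beta=0$ and $0<\eta\le1/(18L\chi\Gamma^2)$. For finite $K$,*

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(\theta^k)\|^2\le\frac{4\Delta}{\eta K}+18\eta L\sigma^2 .$$

**Remark 5.5.** With a suitable $\eta$, the left side is at most $\epsilon^2$ after

$$O\Big(\frac{L\Delta\sigma^2}{\epsilon^4}+\frac{(L+\operatorname{tr}A/m)\,\Gamma^2\Delta}{\epsilon^2}\Big)$$

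rounds. Theorem 5.5 of [1] states a rate of order $d^{1/2}\epsilon^{-4}$. Our assumption bounds the Hessian on both sides, which is stronger than its one-sided domination. We do not claim that this iteration count is optimal.

## 6 Conclusion

For linear compression in an unknown Hessian norm, gradient noise accumulates at a log-squared rate, and its optimal constant is $1/\pi^2$. The mean gradient accumulates linearly. Both effects stop growing once the number of rounds reaches the compression ratio. Feedback at the input of a Gaussian projection cannot reach this limit, while a half-order filter and its inverse do.

## References

[1] H. Zhao, X. Xie, C. Fang, Z. Lin. SEPARATE: A simple low-rank projection for gradient compression in modern large-scale model training process. ICLR, 2025.

[2] P. Yue, H. Zhao, C. Fang, D. He, L. Wang, Z. Lin, S.-C. Zhu. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307.

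[3] Z. Chen, Q. Li, A. Banerjee. Sketched adaptive federated deep learning: A sharp convergence analysis. arXiv:2411.06770.

[4] F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.

[5] S. Stich, S. P. Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. JMLR, 2020.

[6] J. Wu, W. Huang, J. Huang, T. Zhang. Error compensated quantized SGD and its applications to large-scale distributed optimization. ICML, 2018.

[7] D. Berg Thomsen, A. Taylor, A. Dieuleveut. A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.

[8] I. Fatkhullin, A. Tyurin, P. Richtárik. Momentum provably improves error feedback! arXiv:2305.15155.

[9] R. Iosub, K. Y. Levy. Do compress, feel uncompressed: Aggressive communication compression via double momentum. arXiv:2612.32490.

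[10] J. Tuqan, P. P. Vaidyanathan. Statistically optimum pre- and postfiltering in quantization. IEEE Trans. Circuits and Systems II, 1997.

[11] M. Derpich, E. Silva, D. Quevedo, G. Goodwin. On optimal perfect reconstruction feedback quantizers. IEEE Trans. Signal Processing, 2008.

[12] H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. ICML, 2023.

[13] M. Henzinger, J. Upadhyay, S. Upadhyay. Almost tight error bounds on differentially private continual counting. arXiv:2211.05006.

[14] K. Dvijotham, H. B. McMahan, K. Pillutla, T. Steinke, A. Thakurta. Efficient and near-optimal noise generation for streaming differential privacy. FOCS, 2024.

[15] W.-N. Chen, B. Isik, P. Kairouz, A. No, S. Oh, Z. Xu. Improved communication-privacy trade-offs in $L_2$ mean estimation under streaming differential privacy. ICML, 2024.

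[16] J. Bulánek, R. Kumar, R. Meka, J. Nelson, T. Sarlós. A matrix factorization approach in turnstile streaming. arXiv:2607.28819.

[17] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Mathematica, 1970.

[18] S. Srinivasan, A. Yehudayoff. The discrepancy of greater-than. arXiv:2309.08703.

[19] T. Vogels, S. P. Karimireddy, M. Jaggi. PowerSGD: Practical low-rank gradient compression for distributed optimization. NeurIPS, 2019.

## A Discussion

**Scope of the Lower Bound.** Theorem 5.1 concerns accumulated error and gives no lower bound on iteration counts. It is a worst case over streams and over $A$. The hard noise has a covariance that changes over time. Smaller errors may be possible when $A$ is known, or when a fixed noise covariance can be learned.

**What Is Not Claimed.** For bit plug-ins we prove only lower bounds. The outputs of HALF have accurate sums, but a single output can be noisy, so we claim nothing about Adam's second-moment estimate. We report no experiments.

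## B Properties of the Compressors

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\nu^k=S^kh^k-h^k$. The sequence $\zeta^1,\nu^1,\zeta^2,\nu^2,\dots$ consists of martingale differences. Its terms are therefore orthogonal in every fixed $A$-norm.

*Proof of Lemma 4.1.* Use $\mathbb E\xi\xi^\top=I$, the identity $\mathbb E\,\xi\xi^\top A\xi\xi^\top=\operatorname{tr}(A)I+2A$, and independence of the $m$ vectors. ∎

*Proof of Proposition 3.4.* Scale to $\sigma=1$ and assume $R<\infty$. Take $g^k=\varepsilon_kv$, with a fixed unit vector $v$ and independent uniform signs $\varepsilon_k$. Then $\tilde h^k$ is square integrable, and so is $h^k$ by Jensen's inequality.

We first bound the energy $W=\sum_{k\le n}\mathbb E\|h^k\|^2$ from above. Let $P=I-vv^\top$, $p_k=\mathbb E\|Pu^k\|^2$ and $\lambda=(d-1)/(2m)$, so that $\lambda\ge d/(4m)\ge n/4$. Lemma 4.1 and the inequality $\|x+y\|^2+\lambda\|y\|^2\ge\frac\lambda{1+\lambda}\|x\|^2$ give

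$$p_k\ge\mathbb E\|Pu^{k-1}+Ph^k\|^2+2\lambda\mathbb E\|h^k\|^2\ge\frac\lambda{1+\lambda}p_{k-1}+\lambda\mathbb E\|h^k\|^2 .$$

Hence $p_n\ge e^{-4}\lambda W$. By (1), $p_n\le Rd/m\le4\lambda R$. Thus $W\le4e^4R$.

Next we bound $W$ from below. Let $B=\lfloor32R/m\rfloor+1$. If $B>n$, then $R\ge n/32$ and we are done. Otherwise $\{1,\dots,n\}$ contains at least $n/(2B)$ disjoint intervals of length $B$. One of them, $J$, has energy $W_J\le2BW/n$.

By (1), $\|\langle v,u^k\rangle\|_{L^2}\le\sqrt{2R/m}\le\sqrt B/4$ for every $k$. Lemma 4.1 gives $\mathbb E\langle v,\tilde h^k\rangle^2\le3\mathbb E\|h^k\|^2$. Therefore

$$\sqrt B=\Big\|\sum_{k\in J}\varepsilon_k\Big\|_{L^2}\le\frac{\sqrt B}2+\sqrt{3BW_J},$$

so $W_J\ge1/12$. Combining the bounds, $n\le24BW\le96e^4R(1+32R/m)$, which proves the claim. ∎

*Proof of Lemma 4.2.* Step 5 gives $e=-\frac{\beta w}{1-(1-\beta)w}\nu$. Since $\Phi\tilde h=z=\Phi g+e+\nu$,

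$$\tilde h-g=(1-w)\Psi\nu,\qquad\text{so}\qquad u=\Psi\nu.\tag{3}$$

Fix $k\le K$ and let $H=\max_{j\le k}\|h^j\|_{L^2}$, which is finite by induction. Orthogonality and Lemma 4.1 give

$$\mathbb E\|u^k\|_A^2\le\|\Psi\|_2^2H^2\,\frac{\operatorname{tr}A+\|A\|}m,\qquad\mathbb E\|e^j\|^2\le\frac{\omega\beta}{2-\beta}H^2\quad(j\le k).$$

Now $h=\Phi\zeta+\Phi\mu+e$. By Minkowski's inequality,

$$H\le\sigma\|\Phi\|_2+G\|\Phi\|_1+\sqrt{\omega\beta}\,H,$$

which proves (2). If $G=0$, then $\Phi\zeta$ and $e$ are orthogonal, so $H^2\le\sigma^2\|\Phi\|_2^2+\frac{\omega\beta}{2-\beta}H^2$. This proves the second bound. ∎

*Proof of Lemma 4.3.* The coefficients are $\phi_j=\binom{2j}j4^{-j}(1-\alpha)^j$, and $\binom{2j}j4^{-j}\le(\pi j)^{-1/2}$ for $j\ge1$. Thus

$$\sum_j\phi_j^2\le1+\sum_{j\ge1}\frac{(1-\alpha)^j}{\pi j}=\gamma,\qquad\sum_j\phi_j=\Phi_\alpha(1)=\alpha^{-1/2}.$$

Moreover,

$$\Psi=\Phi_\alpha+(\alpha-\beta)\,w\,\Phi_\alpha\cdot\frac1{1-(1-\beta)w}.$$

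The last fraction has squared $\ell_2$ norm at most $\min\{K,1/\beta\}$. Young's convolution inequality gives the third bound. ∎

*Proof of Lemma 4.4.* Let $|w|\le1$ and $x=1-(1-\alpha)w$. Then $\operatorname{Re}x>0$ and $\alpha\le|x|\le2$. The function $p(s)=e^{s/2}/(x+e^s)$ satisfies $\int_{\mathbb R}p=\pi x^{-1/2}$.

Since $|x+e^s|\ge\max\{|x|,e^s\}$, we have $\int|p|\le4|x|^{-1/2}$. Also $p'=p\cdot\frac{x-e^s}{2(x+e^s)}$, so $|p'|\le|p|/2$. The Riemann sum on $\delta\mathbb Z$ therefore has error at most $\delta\int|p'|\le2\delta|x|^{-1/2}$.

Keep only the grid points with $t=e^s\in[\alpha\delta^2,2/\delta^2]$. Each discarded tail is bounded by a geometric series with sum at most $3\delta|x|^{-1/2}$, because $\delta/(1-e^{-\delta/2})\le3$. Thus

$$\hat\Phi(w)=\frac\delta\pi\sum_t\frac{\sqrt t}{1+t-(1-\alpha)w}$$

has the stated number of terms, and $|\hat\Phi/\Phi_\alpha-1|\le8\delta/\pi\le3\delta$ on the unit disk.

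By Parseval's identity, multiplying by an analytic function bounded by $M$ on the disk increases the $\ell_2$ norm of the first $K$ coefficients by at most a factor $M$. Applying this to $\hat\Phi/\Phi_\alpha$ and its reciprocal gives both $\ell_2$ bounds. The coefficients of $\hat\Phi$ are nonnegative, so $\|\hat\Phi\|_1\le\hat\Phi(1)\le(1+3\delta)\alpha^{-1/2}$. ∎

## C Deferred Proofs in Section 5

### C.1 Useful Lemmas

Set $\kappa=1$ for linear plug-ins and $\kappa=2\ln2$ for bit plug-ins. The first lemma is a form of the standard conditioning argument for adaptive Gaussian queries.

**Lemma C.1.** *Let $a$ be a finite vector with independent $N(0,1/d)$ entries. Let $Y$ be a function of coins independent of $a$, and of either $M$ adaptive linear queries to $a$ or an $M$-bit message. For every event $\Omega$ with $\mathbb E\,1_\Omega\|Y\|^2<\infty$,*

$$\mathbb E\,1_\Omega\langle Y,a\rangle\le\big(\mathbb E\,1_\Omega\|Y\|^2\big)^{1/2}\sqrt{\frac{\kappa(M+2)}d}.$$

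*Proof.* Let $U=Y/\|Y\|$, with $U=0$ if $Y=0$, and let $x=\sqrt d\,a$. By Cauchy–Schwarz it suffices to show $\mathbb E\langle U,x\rangle^2\le\kappa(M+2)$. Fix the coins.

Consider linear queries. The claim is trivial if $M$ is at least the dimension of $x$. Otherwise, orthonormalize each query against the earlier ones, replacing a redundant query by a new direction. This loses no information.

By induction and rotation invariance, the answers are independent standard Gaussians. Given the answers, the component $x_\perp$ orthogonal to the queries is standard Gaussian on their orthogonal complement. Both $U$ and $x-x_\perp$ are determined by the answers. Hence

$$\mathbb E\langle U,x\rangle^2=\mathbb E\langle U,x-x_\perp\rangle^2+\mathbb E\langle U,x_\perp\rangle^2\le M+1 .$$

For bits, $U$ takes at most $2^M$ values. A union bound gives $\Pr(\langle U,x\rangle^2>s)\le\min\{1,2^Me^{-s/2}\}$. Integrating over $s$ gives $2M\ln2+2\le\kappa(M+2)$. ∎

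**Lemma C.2** (Hilbert's inequality). *For $x_1,\dots,x_q\in\mathbb R^d$,*

$$\sum_j\Big\|\sum_{i\ne j}\frac{x_i}{i-j}\Big\|^2\le\pi^2\sum_i\|x_i\|^2 .$$

*Proof.* Apply Parseval's identity in each coordinate. The Fourier series $\sum_{j\ne0}e^{\mathrm ijt}/j$ equals $\mathrm i(\pi-t)$ on $(0,2\pi)$, so its modulus is at most $\pi$. ∎

### C.2 Proof of Theorem 5.1

**Upper bound in (a).** Take $\alpha=\ell/n$ and $\beta=1/(4\omega)$. For large $n$ we have $\beta\le\alpha$, $\gamma\le\ell$ and $\min\{K,1/\beta\}\le8n$. Lemmas 4.2 and 4.3 give

$$\sqrt R\le2\big(\sigma\sqrt\ell+G\sqrt{n/\ell}\big)(1+\sqrt8)\sqrt\ell\le8\big(\sigma\ell+G\sqrt n\big).$$

Lemma 4.4 with $\delta=1/6$ reduces the memory to $O(\ell)$ vectors and loses a constant factor.

**Upper bound in (b).** If $K\ge\omega$, then $\omega\le n+1$, and we take $\alpha=\beta=1/(\omega\ell^2)$. If $K<\omega$, then $K=n$, and we take $\alpha=1/(n\ell^2)$ and $\beta=0$. In both cases

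$$\gamma\le\frac{\ell+2\ln\ell}\pi+2,\qquad\|\Psi\|_2\le\sqrt\gamma+\frac1\ell,\qquad\sqrt{\omega\beta}\le\frac1\ell .$$

By (2), $\sqrt R\le\frac\sigma\pi(\ell+2\ln\ell+O(1))$. Lemma 4.4 with $\delta=1/\ell$ uses $O(\ell^2)$ vectors and changes only the $O(1)$ term.

**Lower bound for the noise.** Fix a linear or bit plug-in with risk $R$. We prove

$$\sqrt{\kappa R}\ge\frac\sigma\pi\big(\ell-5\ln\ell-O(1)\big).\tag{4}$$

By rescaling inputs and outputs, assume $\sigma=1+1/\ell$. If $R>\ell^2$, then (4) holds. So assume $R\le\ell^2$.

*Step 1: the stream.* Put

$$r=\lceil\ell\rceil,\qquad b=\lceil\ell^4\rceil,\qquad B=rb,\qquad q=\lfloor n/B\rfloor,\qquad M=mqB .$$

For large $n$, we have $n/2\le M\le d$ and $\ln q\ge\ell-5\ln\ell-O(1)$.

Split the first $qB$ rounds into $q$ blocks, and each block into $r$ pieces of length $b$. Draw independent directions $a_{jl}\sim N(0,I_d/d)$ and independent uniform signs $\varepsilon_k$, all independent of the coins. In piece $l$ of block $j$, set

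$$g^k=\varepsilon_ka_{jl}.$$

Set $g^k=0$ in later rounds. Let $a$ be the vector of all directions, and let $\Omega$ be the event that $\|a_{jl}\|\le\sigma$ for all $j,l$. Each $\|a_{jl}\|^2$ has mean $1$ and variance $2/d$, and $qr\le d/\ell^4$. Chebyshev's inequality gives

$$\Pr(\Omega^c)\le qr\,\frac{\ell^2}{2d}\le\frac1{2\ell^2}.$$

For each fixed $a\in\Omega$, the stream satisfies Assumption 3.2 with $\mu^k=0$. Apply (1) conditionally on $a$, with $A=I$ and with $A=a_{jl}a_{jl}^\top$. Averaging over $a$ gives

$$\mathbb E\,1_\Omega\|u^k\|^2\le\omega R,\qquad\mathbb E\,1_\Omega\langle u^k,a_{jl}\rangle^2\le\frac{2R}m\le2R.\tag{5}$$

*Step 2: the statistic.* Let $Z_{jl}$ be the sum of the signs in piece $l$ of block $j$. Write $(Z_{j1},\dots,Z_{jr})=\rho_jv_j$, where $\rho_j\ge0$ and $v_j\in\mathbb R^r$ is a unit vector, taken to be the first basis vector if $\rho_j=0$. Put $t_j=\sum_lv_{jl}a_{jl}$. The gradients in block $j$ sum to $\rho_jt_j$. Given the signs, the $t_j$ are independent $N(0,I_d/d)$ vectors.

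We have $\mathbb E\rho_j^2=B$ and $\mathbb E\rho_j^4\le B^2(1+2/r)$. The inequality $\sqrt x\ge(3x-x^2)/2$ for $x\ge0$, applied to $\rho_j^2/B$, gives

$$\mathbb E\rho_j\ge\sqrt B\,(1-1/\ell).\tag{6}$$

After $i$ blocks, the true sum is $s_i=\sum_{j\le i}\rho_jt_j$ and the sum of the outputs is $\hat s_i=s_i+u^{iB}$. Define

$$X=\sum_{i\ne j}\frac{\langle\hat s_i,t_j\rangle}{i-j},\qquad\Lambda=\sum_{1\le j<i\le q}\frac1{i-j}\ge q(\ln q-1).$$

*Step 3: accuracy makes $X$ large.* Negating all directions of block $j$ preserves their law and the event $\Omega$. Hence $\mathbb E\,1_\Omega\rho_{j'}\langle t_{j'},t_j\rangle=0$ for $j'\ne j$. In particular, $\mathbb E\,1_\Omega\langle s_i,t_j\rangle=0$ for $i<j$.

Given the signs, $\mathbb E\|t_j\|^4\le3$, and $\Omega$ is independent of the signs. For $i>j$, Cauchy–Schwarz and (6) therefore give

$$\mathbb E\,1_\Omega\langle s_i,t_j\rangle=\mathbb E\,1_\Omega\rho_j\|t_j\|^2\ge\mathbb E\rho_j\,\Big(1-\sqrt{3\Pr(\Omega^c)}\Big)\ge\sqrt B\Big(1-\frac3\ell\Big).$$

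For the error part, $\langle u^{iB},t_j\rangle^2\le\sum_l\langle u^{iB},a_{jl}\rangle^2$ because $v_j$ is a unit vector. By (5) and $R\le\ell^2$,

$$\big|\mathbb E\,1_\Omega\langle u^{iB},t_j\rangle\big|\le\sqrt{2Rr}=\sqrt{\frac{2RB}b}\le\frac{\sqrt{2B}}\ell .$$

The absolute values of the weights in $X$ sum to $2\Lambda$. Consequently,

$$\mathbb E\,1_\Omega X\ge\Lambda\sqrt B\Big(1-\frac6\ell\Big).\tag{7}$$

*Step 4: limited communication makes $X$ small.* We have $X=\langle Y,a\rangle$, where

$$Y_{jl}=v_{jl}\sum_{i\ne j}\frac{\hat s_i}{i-j}.$$

Lemma C.2 gives $\|Y\|^2\le\pi^2\sum_i\|\hat s_i\|^2$. Since $\mathbb E\|s_i\|^2=iB\le n\le\omega$, inequality (5) gives

$$\big(\mathbb E\,1_\Omega\|\hat s_i\|^2\big)^{1/2}\le\sqrt\omega\,(1+\sqrt R).$$

Treat the signs as additional coins. Every linear query to the stream is then a linear query to $a$. The vector $Y$ is a function of the coins and of the $M$ answers, or $M$ bits, from the first $qB$ rounds. By Lemma C.1 and $M\le d$,

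$$\mathbb E\,1_\Omega X\le\pi\sqrt{q\omega}\,(1+\sqrt R)\sqrt{\frac{\kappa(M+2)}d}\le\pi\sqrt\kappa\,q\sqrt B\,(1+\sqrt R)\Big(1+\frac2M\Big).\tag{8}$$

Comparing (7) and (8) yields

$$\pi\sqrt\kappa\,(1+\sqrt R)\ge(\ln q-1)\,\frac{1-6/\ell}{1+2/M}\ge\ell-5\ln\ell-O(1).$$

Since $\sigma=1+1/\ell$, this proves (4).

**Lower bound for the mean.** Rescale so that $G=2$, and assume $R<\infty$. Draw $a\sim N(0,I_d/d)$ and set $g^j=a$ in every round. For each fixed $a$ in $\Omega=\{\|a\|\le2\}$, this stream is admissible. Also

$$\mathbb E\,1_\Omega\|a\|^2\ge1-\tfrac14\mathbb E\|a\|^4\ge\tfrac12 .$$

Let $k=\lfloor n/128\rfloor\ge1$ and $M=mk$. Then $\kappa(M+2)/d\le6M/d\le1/16$. The two bounds in (5) hold here too, with $a$ in place of $a_{jl}$. Apply Lemma C.1 to the output sum $Y=ka+u^k$:

$$\frac k2-\sqrt{2R}\le\mathbb E\,1_\Omega\langle Y,a\rangle\le\big(k+\sqrt{\omega R}\big)\sqrt{\frac{6M}d}\le\frac k4+\sqrt{12kR}.$$

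Thus $k/4\le5\sqrt{kR}$, so $R\ge k/400$. Undoing the scaling gives $R\ge cG^2n$.

Together with (4), this proves the lower bound in (a). Inequality (4) alone gives the lower bound in (b). ∎

### C.3 Proof of Theorem 5.3

Here $\Phi=\Psi=(1-w)^{-1/2}$ and $\|\Phi\|_2^2\le\gamma_K$. Put $\delta^k=\tilde\theta^{k+1}-\theta^{k+1}$ and $H=\max_{k\le K}\|h^k\|_{L^2}$. Let $\bar g^k=A\theta^k+\zeta^k$ be the gradients of the uncompressed run. The plug-in receives $\bar g+wA\delta$.

Work along a unit eigenvector of $A$ with eigenvalue $\lambda$. Put $p=1-\eta\lambda\in[0,1]$ and $T=(1-w)/(1-pw)$, so that $\|T\|_1\le2$. By (3) and the two SGD recursions, in this coordinate

$$\delta=-\eta T\Phi\nu,\qquad\bar g^k=(T\zeta)^k+\lambda p^{k-1}\theta^1 .$$

Each coordinate of $\nu^k$ has second moment at most $2H^2/m$. Summing over an eigenbasis with weights $\lambda$ gives

$$\mathbb E\|\delta^k\|_A^2\le\frac{8\eta^2\gamma_KH^2\operatorname{tr}A}m.\tag{9}$$

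It remains to bound $h=\Phi\bar g+wA\Phi\delta$. It has three parts.

1. The noise part is $\Phi T\zeta$. Since the $\zeta^k$ are i.i.d., its total second moment is at most $4\gamma_K\sigma^2$.

2. The transient part is $\lambda\theta^1\sum_{j<k}\phi_jp^{k-1-j}$, which vanishes for $\lambda=0$. Both $\phi_j$ and $p^j$ are non-increasing. For $\lambda>0$, the rearrangement inequality bounds the sum by $\sum_j\phi_jp^j=(\eta\lambda)^{-1/2}$. The total squared norm of this part is thus at most $2f(\theta^1)/\eta$.

3. The last part is $-\eta\lambda w(1-pw)^{-1}\nu$. Its second moment in this coordinate is at most $2\eta\lambda H^2/m$. The total is at most $H^2/4$ by the step size condition.

Therefore $H\le2\sigma\sqrt{\gamma_K}+\sqrt{2f(\theta^1)/\eta}+H/2$. It follows that $H^2\le32\gamma_K\sigma^2+16f(\theta^1)/\eta$. Substituting into (9) proves the theorem. ∎

### C.4 Proof of Theorem 5.4

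Since $\ln\Gamma\le\ln\chi$, the proof of Lemma 4.3 gives $\sum_j\phi_j^2\le\Gamma$. With $x=1-(1-\alpha)w$, write

$$\frac1\Phi=\sqrt x=\sqrt\alpha+(1-w)Q,\qquad Q=\frac{1-\alpha}{\sqrt x+\sqrt\alpha}.$$

On the unit disk $\operatorname{Re}\sqrt x>0$, so $|Q|\le|\Phi|$. Parseval's identity gives $\|Q\|_2^2\le\Gamma$.

Define the virtual iterate $y^k=\theta^k+\eta(Q\nu)^{k-1}$, with $y^1=\theta^1$. By (3),

$$y^{k+1}=y^k-\eta\big(g^k+\sqrt\alpha\,\nu^k\big).$$

Any symmetric $B$ with $-A\preceq B\preceq A$ equals $A^{1/2}B'A^{1/2}$ for some $\|B'\|\le1$. Applying this to the average Hessian along a segment gives

$$\|\nabla f(y^k)-\nabla f(\theta^k)\|^2\le L\eta^2\|(Q\nu)^{k-1}\|_A^2.\tag{10}$$

Taylor's formula, orthogonality and the inequality $-2\langle a,b\rangle\le\|a-b\|^2-\|b\|^2$ give

$$\begin{aligned}\mathbb Ef(y^{k+1})\le{}&\mathbb Ef(y^k)-\frac\eta2\mathbb E\|\nabla f(\theta^k)\|^2+\frac\eta2\mathbb E\|\nabla f(y^k)-\nabla f(\theta^k)\|^2\\&+\frac{\eta^2}2\Big(L\,\mathbb E\|\nabla f(\theta^k)\|^2+L\sigma^2+\alpha\,\mathbb E\|\nu^k\|_A^2\Big).\end{aligned}$$

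Let $F$ and $V$ be the averages over $k\le K$ of $\mathbb E\|\nabla f(\theta^k)\|^2$ and $\mathbb E\|\nu^k\|_A^2$. Both are finite by induction. Summing over $k$ and using (10),

$$F\le\frac{2\Delta}{\eta K}+\eta L(F+\sigma^2)+\eta(\alpha+\eta L\Gamma)V.\tag{11}$$

Since $h=\Phi\zeta+\Phi\mu$, Lemma 4.1 and Young's convolution inequality give

$$V\le\frac{2\operatorname{tr}A}m\Big(2\Gamma\sigma^2+\frac{2F}\alpha\Big)\le4L\chi\Big(\Gamma\sigma^2+\frac F\alpha\Big).$$

We have $\eta L\Gamma\le\alpha$ and $\alpha\chi\Gamma=1$. The last term of (11) is therefore at most $8\eta L\sigma^2+8\eta L\chi F$. Hence

$$(1-9\eta L\chi)F\le\frac{2\Delta}{\eta K}+9\eta L\sigma^2 .$$

Since $9\eta L\chi\le1/2$, the theorem follows. ∎
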